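# THE APPROXIMABILITY OF THE PARTIAL INVERSE SPANNING-TREE PROBLEM WITH EXCLUDED EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial inverse spanning-tree problem with excluded edges is to modify the weights of a graph on $n$ nodes, at least cost, so that some minimum spanning tree avoids $k$ given edges. If the other edges form a tree, this is the polynomially solvable inverse spanning-tree problem. We show that in general the best approximation ratio is nearly logarithmic. For arbitrary convex deviation functions we give a polynomial time $O(\log k)$-approximation. For the sum of absolute deviations, no quasi-polynomial time algorithm achieves ratio $o(\log n/(\log\log n)^2)$ unless satisfiability has subexponential time algorithms. The same bound holds for the priority Steiner tree and cost-distance problems, for which the previous lower bound was $\Omega(\log\log n)$. When the excluded edges form a star and weights may only be decreased, and for priority Steiner tree, we match the lower bound to within a factor of $O(\log\log\log n)$ by a randomized quasi-polynomial time algorithm.

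*Subject classifications:* Networks/graphs: tree algorithms, inverse optimization. Analysis of algorithms: approximation, computational complexity.

## 1. INTRODUCTION

An inverse optimization problem asks for the cheapest change of cost parameters that makes an observed solution optimal. For spanning trees the problem is well understood. Hochbaum (2003) showed that for any convex deviation functions it reduces to a parametric minimum cut. Her reduction rests on the fact that each out-of-tree edge induces a unique path in the given tree, so that optimality is a system of order constraints.

Often the tree is only partly observed. We consider the case in which the observation is that certain edges are not used. Let $G=(V,E)$ have $n$ nodes and integer weights $c_e$. Let $X\subset E$ be a set of $k$ *excluded* edges such that $G-X$ is connected. Each edge has a nonnegative convex deviation function $f_e$ with $f_e(0)=0$. The partial inverse spanning-tree problem with excluded edges is

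$$
\text{(PIST)}\qquad
\begin{aligned}
\text{Min }\ &\sum_{e\in E} f_e(x_e-c_e)\\
\text{subject to }\ &\text{some minimum spanning tree for the weights } x \text{ avoids } X,\\
&x \text{ integer.}
\end{aligned}
$$

We assume that the $f_e$ are integer valued on the integers and can be evaluated in polynomial time.

If $E\setminus X$ is a spanning tree, PIST is Hochbaum's problem. Otherwise a path has to be chosen for each excluded edge, and one change of weight may serve many paths at different weight thresholds. We determine, up to lower order factors, how much approximation this choice forces.

The same sharing occurs in two problems of network design.

- In the *priority Steiner tree* problem (PST), edges have costs and release times, and terminals have deadlines. One seeks a cheapest edge set that joins each terminal to a root through edges released by its deadline. An earlier time is a higher priority.
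- In the *cost-distance* problem, or single-sink nonuniform buy-at-bulk problem, edges have costs and lengths. One seeks a tree minimizing its cost plus the sum, over the terminals, of demand times distance to the root in the tree.

### 1.1. Prior Research

Algorithms for a fully specified tree were given by Sokkalingam et al. (1999), Ahuja and Orlin (2000) and Hochbaum (2003). Most work on partial information prescribes edges that the tree must contain. For minimum spanning trees, that problem is polynomial when weights cannot be increased (Cai et al. 2008) and APX-hard when they cannot be decreased (Li et al. 2018). Bérczi et al. (2025) studied the requirement that a given subset contain an optimal basis of a matroid, which is the constraint of PIST. They solved it in polynomial time for the maximum absolute deviation.

An $O(\log k)$-approximation for $k$ terminals is known for PST (Charikar et al. 2004) and for cost-distance (Meyerson et al. 2008). Chuzhoy et al. (2008) proved a lower bound of $\Omega(\log\log n)$ for both problems, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. These are the best previous bounds known to us, and they leave an exponential gap.

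We borrow from Chuzhoy et al. the device of cutting long edges into pieces that serve terminals of lower priority. Recursive constructions that behave like critical branching processes underlie the group Steiner lower bound of Halperin and Krauthgamer (2003). Our algorithms use the packing arguments of Imase and Waxman (1991) and Berman and Coulston (1997). They also use linear programs on a tree of recursive guesses, as developed by Garg et al. (2000), Rothvoß (2011) and Grandoni et al. (2019).

### 1.2. Main Contributions

Quasi-polynomial time means time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

**Theorem 1.1.** *Consider PST, or cost-distance with unit demands, or PIST with objective $\sum_e|x_e-c_e|$ and $X$ a star, with or without the restriction $x\le c$.*

*(i) For any fixed $\varepsilon>0$, there is no quasi-polynomial time $(\log n)^{1-\varepsilon}$-approximation, unless all of NP can be solved in quasi-polynomial time.*

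*(ii) There is no quasi-polynomial time $o(\log n/(\log\log n)^2)$-approximation, unless satisfiability of formulas of size $s$ can be decided in time $2^{O(s^\delta)}$ for every $\delta>0$.*

*Both statements hold for randomized algorithms if the exceptions refer to bounded-error randomized time.*

The assumptions are stronger than that of Chuzhoy et al. Both follow from the exponential time hypothesis, in its randomized form for randomized algorithms.

**Theorem 1.2.** *PIST with arbitrary convex deviation functions has a deterministic polynomial time $O(\log (k+1))$-approximation.*

**Theorem 1.3.** *For PST, and for PIST with $X$ a star and the restriction $x\le c$, there is a randomized quasi-polynomial time algorithm whose expected approximation ratio, as $k$ grows, is*
$$O\!\left(\frac{\log k\,\log\log\log k}{(\log\log k)^2}\right).$$

Thus the logarithmic ratios known for PST and cost-distance are optimal up to a factor of $(\log\log n)^2$. For PST that factor cannot be removed entirely from a lower bound against quasi-polynomial time. Table 1 summarizes the results.

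**Table 1.** Approximation ratios, with $\lambda(n)=\log n/(\log\log n)^2$. Entries marked * are earlier results. Lower bounds are conditional, and "no $o(\lambda)$" is Theorem 1.1(ii).

| Problem | Lower bounds | Upper bounds |
|---|---|---|
| PIST | no $o(\lambda(n))$ | $O(\log k)$ |
| PIST, star, $x\le c$ | no $o(\lambda(n))$ | $O(\lambda(k)\log\log\log k)$, quasi-polynomial |
| PST | \*$\Omega(\log\log n)$; no $o(\lambda(n))$ | \*$O(\log k)$; $O(\lambda(k)\log\log\log k)$, quasi-polynomial |
| Cost-distance | \*$\Omega(\log\log n)$; no $o(\lambda(n))$ | \*$O(\log k)$ |

Section 2 restates PIST as a connection problem over time. Section 3 builds a PST instance from a formula, and §4 proves Theorem 1.1. The two algorithms are in §§5 and 6. Section 7 discusses required edges and the gaps that remain.

## 2. PRELIMINARIES

**Lemma 2.1.** *A vector $x$ is feasible for PIST if and only if the ends of each $j\in X$ are joined in $G-X$ by a path whose weights are all at most $x_j$.*

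**Proof.** If a minimum spanning tree avoids $X$, its induced paths have this property. Conversely, if the paths exist, Kruskal's algorithm with ties broken against $X$ never takes an excluded edge. □

Hence we may assume that $x_e\le c_e$ for $e\notin X$ and $x_j\ge c_j$ for $j\in X$. Truncation to the interval $[\min c,\max c]$ preserves feasibility and does not increase the cost.

It is convenient to read a weight as a *time*. For $e\notin X$ and $j\in X$ put
$$w_e(t)=f_e(\min\{t,c_e\}-c_e),\qquad p_j(t)=f_j(\max\{t,c_j\}-c_j).$$
The price $w_e$ is nonincreasing and $p_j$ is nondecreasing. By Lemma 2.1, PIST is the following problem. Choose a deadline $t_j$ for each $j\in X$, paying $p_j(t_j)$. Buy edges of $G-X$, paying $w_e(t)$ for an edge bought at time $t$. The ends of $j$ must be joined by edges bought no later than $t_j$.

When $X$ is a star with center $r$ and $x\le c$, the deadlines are fixed and each terminal must be joined to $r$. We call this the *rooted problem*, and we allow infinite prices in it. PST is the case in which $w_e(t)$ is infinite before the release time of $e$ and constant afterwards.

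We write $\mathrm{dist}_t$ for the shortest path distance under the prices $w_e(t)$. It is nonincreasing in $t$. The optimal value is denoted by OPT.

## 3. THE PRIORITY GRAPH ASSOCIATED WITH A FORMULA

We use the PCP theorem in the following form (Arora et al. 1998, Håstad 2001). There is a constant $\gamma_0>0$ and a polynomial time transformation of any formula $\varphi$ into a CNF formula with exactly three distinct variables per clause. The new formula is satisfiable if $\varphi$ is. Otherwise every assignment violates at least a fraction $\gamma_0$ of its clauses.

Put $\gamma=\gamma_0/12$. Let $s$ be the size of $\varphi$, and let $d$ be a positive integer.

### 3.1. A Colored Graph

A *traversal* of a graph with two distinguished ends is a simple path between those ends.

**Lemma 3.1.** *In time $(s+d)^{O(1)}$ one can construct a prime $q\ge d^2/\gamma$ and a graph $Q$ with two ends, whose edges are colored by the elements of $\mathbb F_q$, such that:*

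*(a) Each color appears on at least one and at most five edges, and each edge lies on a traversal.*

*(b) Every traversal has $q$ edges and uses no color more than twice.*

*(c) If $\varphi$ is satisfiable, some traversal uses every color exactly once. Otherwise every traversal misses at least $\gamma q$ colors.*

**Proof.** Apply the PCP transformation, and repeat all clauses equally often until their number $m$ is at least $d^2/\gamma$. Choose a prime $q\in[6m,12m]$. Use $6m$ of the colors for the triples $(C,y,b)$, where $y$ is a variable of clause $C$ and $b\in\{0,1\}$. The graph $Q$ is the series composition of the following blocks.

- For each clause $C$, seven parallel paths, one for each satisfying assignment $a$ of its variables. The path of $a$ has three edges, colored $(C,y,a(y))$.
- For each variable $y$, two parallel paths, one for each value $b$. The path of $b$ has an edge colored $(C,y,1-b)$ for each clause $C$ containing $y$.
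- For each of the remaining $q-6m$ colors, a single edge of that color.

Property (a) is immediate, and every traversal has $3m+3m+(q-6m)=q$ edges.

If a traversal makes consistent choices in the blocks of $C$ and $y$, it uses $(C,y,0)$ and $(C,y,1)$ once each. Otherwise it uses one of them twice and misses the other. This gives (b) and the first part of (c). If $\varphi$ is unsatisfiable, the choices in the variable blocks violate at least $\gamma_0m\ge\gamma q$ clauses. Each violated clause has an inconsistency, and hence a missed color. □

### 3.2. The Recursive Construction

We construct a PST instance in levels $0,1,\dots,d$. At each level there are edges called *atoms*, partitioned into *cells*. A cell of level $i$ will have at most $5^i$ atoms.

At level $0$ there is one cell. Its only atom joins the root $r$ to a terminal with deadline $0$. Level $i$ is obtained by applying the following steps to each cell $A$ of level $i-1$.

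*Step 1.* Assign to the atoms $e\in A$ distinct polynomials $P_e$ over $\mathbb F_q$ of degree less than $d$. This is possible because $|A|\le q^d$. For $\omega=(\omega_1,\omega_2,\omega_3)\in\mathbb F_q^3$ define
$$h_\omega(e)=\omega_2P_e(\omega_1)+\omega_3 .$$
This is polynomial hashing in the manner of Carter and Wegman (1979).

*Step 2.* Replace each $e\in A$ by a copy of $Q$. In that copy, replace each edge of color $a$ by a path of $q^2$ *pieces*. Label these pieces with the $q^2$ values of $\omega$ for which $h_\omega(e)=a$.

*Step 3.* Split each piece at a new *midpoint* into a first and a second atom of level $i$. The first atoms of all pieces that arise from $A$ and have label $\omega$ form a cell $(A,\omega,1)$. The second atoms form a cell $(A,\omega,2)$.

*Step 4.* For each $\omega$ add a terminal $v(A,\omega)$ with deadline $i$. Join it to the midpoints of all those pieces by *free* edges, of cost $0$ and release time $i$.

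Free edges are never replaced. The atoms of level $d$ are the *paid* edges. They have cost $1$ and release time $0$.

By Lemma 3.1(a), each new cell is nonempty and at most five times as large as $A$. Put
$$M=2q^3,\qquad Z=M^d .$$
There are $M^i$ cells of level $i$. A traversal of the replacement of an atom consists of $M$ atoms of the next level. The instance has size $(s+d)^{O(d)}$ and is constructed within that time.

**Lemma 3.2.** *If $\varphi$ is satisfiable, there is a path of $Z$ paid edges from $r$ to the terminal of deadline $0$ that meets a free edge of every other terminal. In particular $\mathrm{OPT}\le Z$.*

**Proof.** Start with the atom of level $0$. At each level replace every atom of the current path by the traversal that uses every color once.

Suppose the path has exactly one atom $e$ in a cell $A$. For each $\omega$, the traversal contains exactly one edge of color $h_\omega(e)$, and hence exactly one piece labeled $\omega$. So the new path has exactly one atom in each of $(A,\omega,1)$ and $(A,\omega,2)$. It also passes through a midpoint adjacent to $v(A,\omega)$. Induction on the level completes the proof. □

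## 4. THE LOWER BOUND

When $\varphi$ is unsatisfiable, the number of bought atoms in a random cell evolves from level to level like a critical branching process. Its mean is preserved, but its variance grows, so it tends to die out. The terminals forbid extinction, and every rescue is paid for. We now make this precise.

### 4.1. Loads

Assume that $\varphi$ is unsatisfiable, and let $S$ be the set of paid edges of a feasible solution. The *network* of an atom is the graph of paid edges that eventually replaces it. An atom is *crossed* if $S$ contains a traversal of its network.

The *load* $L(A)$ of a cell is its number of crossed atoms. Let $L_i$ be the load of a uniformly random cell of level $i$, and put $\mu_i=\mathbb E L_i$. Then $\mu_d=|S|/Z$.

**Lemma 4.1.** *For every $i$, $\Pr[L_i\ge1]\ge 1/2$.*

**Proof.** No free edge is released at time $0$, so the atom of level $0$ is crossed.

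For $i\ge1$, take a simple path from $v(A,\omega)$ to $r$ that uses edges released by time $i$. Its first edge leads to a midpoint, which has no other free edge. The path then enters the network of one of the two atoms at that midpoint. The interior of this network contains neither $r$ nor an end of a free edge released by time $i$. The path must therefore leave through the other end of the atom. So at least one of $(A,\omega,1)$ and $(A,\omega,2)$ has positive load. □

Networks of atoms of the same level meet only at their ends. Hence each crossed atom $e$ of level $i-1$ has a traversal made of crossed atoms of level $i$. Fix one such traversal and call its atoms *inherited*. Call all other crossed atoms of level $i$ *new*.

Let $Y_e(a)\in\{0,1,2\}$ be the number of times that the corresponding traversal of $Q$ uses color $a$. Each of the cells $(A,\omega,1)$ and $(A,\omega,2)$ then contains
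$$K(A,\omega)=\sum_{e\in A\text{ crossed}}Y_e(h_\omega(e))$$
inherited atoms.

**Lemma 4.2.** *Fix $A$, put $L=L(A)$, and let $\omega$ be uniform. Then $K=K(A,\omega)$ satisfies $0\le K\le 2L$ and $\mathbb EK=L$. If $L\le d$, then $\operatorname{Var}K\ge\gamma L$.*

**Proof.** Each $h_\omega(e)$ is uniform on $\mathbb F_q$, and a traversal has $q$ edges. So $Y_e(h_\omega(e))$ has mean $1$. A traversal repeats as many colors as it misses, so this variable has variance at least $2\gamma$.

For $e\ne e'$, the values $P_e(\omega_1)$ and $P_{e'}(\omega_1)$ agree with probability less than $d/q$. Given any $\omega_1$ at which they differ, the pair $(h_\omega(e),h_\omega(e'))$ is uniform on $\mathbb F_q^2$. Since $|Y_e-1|\le1$, the covariance of the two terms is at least $-d/q$. Thus
$$\operatorname{Var}K\ge 2\gamma L-L^2d/q\ge\gamma L,$$
where we used $L\le d$ and $q\ge d^2/\gamma$. □

The lemma holds however the solution coordinates its traversals of different atoms. This is the purpose of the hashing in Step 1. It also shows that the mean number of new atoms in a cell of level $i$ is $\mu_i-\mu_{i-1}$. In particular, the $\mu_i$ are nondecreasing.

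**Theorem 4.3.** *There are constants $\kappa>0$ and $d_0$ such that, if $\varphi$ is unsatisfiable and $d\ge d_0$, then $\mathrm{OPT}\ge \kappa Z\,d/\log d$.*

**Proof.** Put $R=\gamma d/32$, and assume $R\ge2$. Define
$$\Phi(y)=\begin{cases}y\ln(y/R)-y+R,&0\le y\le R,\\ 0,&y\ge R,\end{cases}$$
with $0\ln0=0$. This function is convex and nonincreasing, and its values lie in $[0,R]$. On the nonnegative integers it decreases by at most $\Phi(0)-\Phi(1)=1+\ln R$ per unit.

For every cell, Jensen's inequality gives $\mathbb E\Phi(K)\ge\Phi(L)$. Suppose that $1\le L\le R/2$. Since $\Phi''(y)=1/y$ on $(0,R)$, the function $\Phi(y)-y^2/(4L)$ is convex on $[0,2L]$. Lemma 4.2 then gives
$$\mathbb E\Phi(K)\ge\Phi(L)+\frac{\operatorname{Var}K}{4L}\ge\Phi(L)+\frac\gamma4 .$$
Averaging over the cells and then adding the new atoms, we obtain
$$
\mathbb E\Phi(L_i)\ \ge\ \mathbb E\Phi(L_{i-1})+\frac\gamma4\Pr[1\le L_{i-1}\le R/2]-(1+\ln R)(\mu_i-\mu_{i-1}). \tag{1}
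$$

If $\mu_d>R/8$, the theorem holds. Otherwise Markov's inequality gives $\Pr[L_i>R/2]\le1/4$ for all $i$. By Lemma 4.1, the probability in (1) is then at least $1/4$. Summing (1) over $i=1,\dots,d$ yields
$$R\ \ge\ \frac{\gamma d}{16}-(1+\ln R)\mu_d\ =\ 2R-(1+\ln R)\mu_d .$$
Hence $|S|/Z=\mu_d\ge R/(1+\ln R)$. □

### 4.2. The Absolute Deviation Objective Function

We turn the PST instance into an instance of PIST with $f_e(y)=|y|$. Put $W=d^2Z$.

- Give each paid edge weight $2d$.
- Replace each free edge of release time $i$ by a path of $W$ edges of weight $i$.
- Give each terminal $v$ of deadline $i$ a set of $W$ new neighbors. Join each of them to $v$ by an edge of weight $0$, and to $r$ by an excluded edge of weight $i$.

The excluded edges form a star, and the size remains $(s+d)^{O(d)}$.

If $\varphi$ is satisfiable, lower the weights on the path of Lemma 3.2 to $0$. By Lemma 2.1 this is feasible. It costs $2dZ$ and increases no weight.

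Conversely, consider a feasible $x$ of cost less than $W$. Each terminal has an unchanged excluded edge, and each path replacing a free edge has an unchanged edge. Apply Lemma 2.1 to the unchanged excluded edge of a terminal with deadline $i$. The resulting path uses only free edges of release time at most $i$, and paid edges whose weights were lowered to at most $d$.

These paid edges, taken over all terminals, therefore give a PST solution, and each of them costs at least $d$. If $\varphi$ is unsatisfiable, every feasible $x$ thus costs at least $\min\{W,\ \kappa Zd^2/\log d\}$. The gap is $\Omega(d/\log d)$.

### 4.3. The Cost-Distance Problem

Keep the graph and the costs of §3.2, and give the paid edges length $0$. Give a terminal of deadline $i$ demand $D_i$, and a free edge of release time $i$ length $\ell_i$, where
$$D_i=(dM^2)^{d-i},\qquad \ell_i=(dM)^{i-d}/d .$$
Then $D_i\ell_i=M^{d-i}/d$ and $D_i\ell_{i+1}=M^{d-i+1}$.

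If $\varphi$ is satisfiable, take the path of Lemma 3.2 and one free edge for each terminal of positive deadline. There are fewer than $M^i$ terminals of deadline $i\ge1$, so the objective value is at most $2Z$.

Conversely, take any tree. Call a terminal of deadline $i$ *late* if its path to $r$ uses an edge released after time $i$. A late terminal contributes at least $M^{d-i+1}$ to the objective.

For a late terminal $v(A,\omega)$, choose an atom of $A$. Buy a traversal of its network that passes through the midpoint of a piece labeled $\omega$. This costs $M^{d-i+1}$. It joins the terminal, by time $i$, to $r$ or to a terminal of deadline $i-1$. If the terminal of deadline $0$ is late, buy a traversal of the atom of level $0$, at cost $M^d$.

By induction on the deadlines, the tree with these additions and all free edges is a PST solution. Its cost is at most the cost-distance objective of the tree. So the gap is again $\Omega(d/\log d)$.

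Finally, a demand $D_i$ can be replaced by $D_i$ leaves of unit demand, attached by edges of cost and length $0$. The size remains $(s+d)^{O(d)}$.

**Proof of Theorem 1.1.** In all three problems the gap is $\Omega(d/\log d)$, and the logarithm of the instance size is $O(d\log(s+d))$.

For (i), take $d=\lceil(\log s)^{2/\varepsilon}\rceil$. Then $\log n=O(d^{1+\varepsilon/2})$, so $(\log n)^{1-\varepsilon}=o(d/\log d)$. The approximation algorithm would decide $\varphi$ in quasi-polynomial time.

For (ii), fix $\delta>0$ and take $d=\lceil s^\delta\rceil$. Then $\log n=O(d\log d)$ and $\log n/(\log\log n)^2=O(d/\log d)$, with constants depending on $\delta$. The algorithm would decide $\varphi$ in time $2^{s^{O(\delta)}}$, where the constant in the exponent depends only on the algorithm.

A randomized algorithm with the stated expected ratio gives a bounded-error decision procedure, by Markov's inequality. □

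## 5. AN ALGORITHM FOR CONVEX DEVIATION FUNCTIONS

We prove Theorem 1.2. The case $\mathrm{OPT}=0$ is recognized by Lemma 2.1. Otherwise, by trying all powers of two up to the cost of a feasible solution and keeping the best result, we may assume that we know $\beta$ with $\mathrm{OPT}\le\beta\le2\,\mathrm{OPT}$.

### 5.1. Choosing the Deadlines

For each $j\in X$ and $i=0,\dots,\lceil\log_2k\rceil$, find by binary search the largest integer $t\le\max c$ with $p_j(t)\le\beta/2^i$. Let $\mathcal T$ be the set of these times.

Each deadline $t_j$ of an optimal solution can be postponed to a time of $\mathcal T$ that costs at most $2p_j(t_j)+\beta/k$. Each needed purchase can then be postponed to the first time of $\mathcal T$ not preceding it. So some solution of cost at most $3\beta$ uses only times in $\mathcal T$.

Consider the following linear program in nonnegative variables, with all times in $\mathcal T$:
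$$
\begin{aligned}
\text{Min }\ &\sum_{e,t}w_e(t)y_{et}+\sum_{j,t}p_j(t)z_{jt}\\
\text{subject to }\ &\sum_t z_{jt}=1 &&\text{for } j\in X,\\
&\sum_{e\in\partial U}\ \sum_{t'\le t}y_{et'}\ \ge\ \sum_{t'\le t}z_{jt'} &&\text{for all } j,t \text{ and } U \text{ separating the ends of } j.
\end{aligned}
$$
Here $\partial U$ is the cut of $U$ in $G-X$. The program is solvable in polynomial time, with separation by minimum cuts. Its value $\Lambda$ is at most $3\beta$.

Let $t_j$ be the first time with $\sum_{t\le t_j}z_{jt}\ge1/2$. Then $\sum_jp_j(t_j)\le2\Lambda$. Let $\Delta_j$ be the distance between the ends of $j$ under $\mathrm{dist}_{t_j}$.

**Lemma 5.1.** *Let $v$ be an end of $j$, and let $0<\rho\le\Delta_j$. The edges with an end in the ball $\{u:\mathrm{dist}_{t_j}(v,u)<\rho\}$ contribute at least $\rho/2$ to $\Lambda$.*

**Proof.** For $0\le a<\rho$, the set $\{u:\mathrm{dist}_{t_j}(v,u)\le a\}$ separates the ends of $j$. Integrate its constraint at time $t_j$ over $a$. An edge $e$ is cut for a range of $a$ of length at most $w_e(t_j)$, and $w_e(t_j)\le w_e(t')$ for $t'\le t_j$. □

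In particular, $\Delta_j\le2\Lambda\le6\beta$.

### 5.2. Buying the Paths

The *scales* are $\rho=2^i\beta/k$ for $i\ge0$. Only $O(\log(k+1))$ of them are at most $6\beta$. For each scale we keep a set $N_\rho$ of centers, initially empty.

Process the excluded edges $j=\{a,b\}$ in order of deadline. All distances and purchases for $j$ refer to time $t_j$.

*Step 1.* If $\Delta_j<\beta/k$, buy a shortest path from $a$ to $b$ and go to the next edge.

*Step 2.* For each scale $\rho\le\Delta_j$ and each $v\in\{a,b\}$, let $v_\rho$ be a center of $N_\rho$ at distance less than $2\rho$ from $v$. If there is none, add $v$ to $N_\rho$ and put $v_\rho=v$.

*Step 3.* Let $\rho_0$ and $\rho_1$ be the smallest and largest of these scales. Consider the sequence
$$a,\ a_{\rho_0},\ a_{2\rho_0},\dots,a_{\rho_1},\ b_{\rho_1},\dots,b_{2\rho_0},\ b_{\rho_0},\ b .$$
For each consecutive pair not yet joined by bought edges, buy a shortest path.

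The result is feasible. Step 1 and the first and last pairs of Step 3 cost at most $5\beta$ in total.

Every other purchase joins a center of some scale $\rho$ to a center of scale $\rho$ or $\rho/2$, and costs less than $6\rho$. For fixed $\rho$, the pairs so joined form a forest on $N_\rho\cup N_{\rho/2}$. These purchases therefore cost $O(\sum_\rho\rho|N_\rho|)$.

For each center of $N_\rho$, take the ball of Lemma 5.1 at the time the center was added. These balls are disjoint. Indeed, distances do not increase with time, so a common node would place the later center at distance less than $2\rho$ from the earlier one. An edge touches at most two of the balls, and Lemma 5.1 gives $\rho|N_\rho|\le4\Lambda$.

Summing over the scales proves Theorem 1.2. □

## 6. A SUBLOGARITHMIC ALGORITHM FOR THE ROOTED PROBLEM

We prove Theorem 1.3. Order the terminals $v_1,\dots,v_k$ by deadline, and put $v_0=r$. A purchase can be postponed to the next deadline, so we may renumber time so that $v_i$ has deadline $i$. There is an optimal solution that is a tree: scan the edges in order of purchase and discard those that close cycles.

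Call $v_i$ *linked* if it is joined by time $i$ to some $v_{i'}$ with $i'<i$. If all terminals are linked, the solution is feasible, by induction on $i$. A terminal can always be linked directly, at cost
$$g_i=\min_{i'<i}\mathrm{dist}_i(v_i,v_{i'}).$$
Rank the terminals in nonincreasing order of $g_i$.

**Lemma 6.1.** *The terminal of rank $a$ has $g_i\le2\,\mathrm{OPT}/a$.*

**Proof.** Mark $r$ and the terminals of rank at most $a$. The path of the optimal tree between two marked nodes is bought by the later of their deadlines. Its cost is therefore at least the value $g_i$ of rank $a$. A tour around the tree costs $2\,\mathrm{OPT}$ and contains at least $a$ consecutive walks between marked nodes. □

Linking all terminals directly costs $O(\log k)\,\mathrm{OPT}$. This suffices for bounded $k$, so assume that $k$ is large. Put
$$B=\lceil\log_2k\rceil,\qquad H=\lceil\log_Bk\rceil .$$
The *class* of a terminal is the least $s\ge1$ such that its rank is at most $B^s$. By Lemma 6.1, a class can be linked directly at cost at most $2(1+\ln B)\,\mathrm{OPT}$. We will link most terminals more cheaply by sampling parts of a fractional solution.

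### 6.1. Skeletons of the Optimal Tree

A *state* is a pair $(u,t)\in V\times\{1,\dots,k\}$. An *arc* leads from a state $(u,t)$ to a state $(u',t')$ with $t\le t'$, and has cost $\mathrm{dist}_{t'}(u,u')$. To buy the arc is to buy a shortest path from $u$ to $u'$ at time $t'$. In a bought out-tree of arcs, any two nodes are joined by the later of their two times.

An *expansion* of an arc is an out-tree of at most $12B$ arcs. Its root carries the tail of the arc, and a distinguished nonroot node carries the head. Let $\alpha_0$ be the arc from $(r,1)$ to $(r,1)$.

**Lemma 6.2.** *There are out-trees $T_0=\alpha_0,T_1,\dots,T_H$ such that:*

*(a) $T_{s+1}$ is obtained by replacing each arc of $T_s$ by an expansion.*

*(b) $T_s$ has at most $12B^s$ nodes, and contains the state $(v_i,i)$ as the head of an arc for each terminal of class at most $s$.*

*(c) $T_H$ costs at most OPT.*

**Proof.** In the optimal tree, attach to each terminal a new leaf representing the same node, and delete branches without such leaves. Split nodes with more than two children into copies. Suppress nonroot nodes with one child, and add a second copy of $r$ above the root.

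Give each node, as its time, the least index of a terminal leaf in its subtree. The resulting tree $T_H$ has at most $2k+1$ nodes. Its arcs correspond to edge-disjoint paths of the optimal tree, each bought by the time of the head. This proves (c).

For $s=H-1,\dots,1$, select nodes of $T_{s+1}$ as follows.

1. Repeatedly select a lowest node whose remaining subtree has at least $4B$ nodes, and set that subtree aside.
2. Select the two top nodes and the leaves of terminals of class at most $s$.
3. Close the selected set under lowest common ancestors.

Let $T_s$ be the tree on the selected nodes in which the parent of a node is its nearest selected proper ancestor. Each node again has at most two children. The closure at most doubles the set, so by induction
$$|T_s|\le2\left(\frac{12B^{s+1}}{4B}+B^s+2\right)\le12B^s .$$
This proves (b).

The arcs of $T_s$ correspond to internally disjoint paths of $T_{s+1}$. Assign to each arc its path, together with all branches without selected nodes that hang from a node of the path other than its tail. This partitions the arcs of $T_{s+1}$.

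Apart from its head and tail, each part meets at most three components of unselected nodes: one along the path and two below the head. Each component has fewer than $4B$ nodes, so the part is an expansion. Finally, $T_1$ itself is an expansion of $\alpha_0$. This proves (a). □

### 6.2. The Linear Program and Its Rounding

Form a search tree $\Gamma$ whose root is $\alpha_0$, at depth $0$. The children of an arc of depth $s<H$ are all its expansions. The children of an expansion are its arcs, which have depth $s+1$. The tree $\Gamma$ has $(nk)^{O(BH)}$ vertices.

A *target* of a terminal $v_i$ of class $s$ is an arc of $\Gamma$ of depth $s$ with head $(v_i,i)$. There is a nonnegative variable $y(\nu)$ for each vertex $\nu$ of $\Gamma$, and a nonnegative variable for each pair of a terminal and one of its targets. Let $z_i(\nu)$ be the sum of the variables of $v_i$ over targets in the subtree of $\nu$.

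Minimize the sum of $y(\alpha)$ times the cost of $\alpha$ over arcs of depth $H$, subject to:

1. $y(\alpha_0)=1$. The value of $y$ at an arc of depth less than $H$ is the sum of its values at the expansions of that arc. Each arc of an expansion has the same value as the expansion.
2. The sum of $y$ over the arcs of depth $s$ is at most $12B^s$.
3. $z_i(\alpha_0)=1$, and $z_i(\nu)\le y(\nu)$ for all $i$ and $\nu$.

Arcs of depth $H$ with infinite cost are fixed at $y=0$. Lemma 6.2 gives an integer solution, so the optimal value is at most OPT.

To *sample* an arc $\alpha$ of depth less than $H$, choose one of its expansions $\nu$ with probability $y(\nu)/y(\alpha)$. Then sample all arcs of $\nu$ independently. An arc of depth $H$ is sampled by buying it. Thus a sample buys an out-tree that contains the head of every arc encountered. A sample started at depth $j$ *hits* a terminal of class greater than $j$ if it encounters a target of that terminal.

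**Lemma 6.3.** *Let $v_i$ have class $s$, and let $\alpha$ have depth $j\le s$ and $y(\alpha)>0$. Sampling $\alpha$ encounters a target of $v_i$ with probability at least*
$$\frac{z_i(\alpha)}{(s-j+1)\,y(\alpha)}.$$

**Proof.** This is immediate for $j=s$. Let $j<s$, and suppose that expansion $\nu$ is chosen. Put $a=z_i(\nu)/y(\nu)\le1$ and $h=s-j$. By induction and independence, a target is encountered with probability at least
$$1-e^{-a/h}\ \ge\ \frac{a}{h+a}\ \ge\ \frac a{h+1}.$$
Averaging over $\nu$ gives the claim. □

Put $\theta=2\ln\ln H/\ln H$, which is at most $1/2$ for large $k$.

**Procedure Sample and Link**

*Step 1.* Solve the linear program.

*Step 2.* Independently for each arc $\alpha$ of depth less than $H$, start a sample at $\alpha$ with probability $\theta y(\alpha)$.

*Step 3.* For each sample that hits a terminal, link directly the hit terminal of least index.

*Step 4.* Link directly every terminal that no sample hits.

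Each terminal hit by a sample is joined, by its own deadline, to the terminal of least index hit by that sample. Hence all terminals are linked. The run time is quasi-polynomial.

**Proof of Theorem 1.3.** Samples started at a fixed depth buy each arc $\alpha$ of depth $H$ an expected $\theta y(\alpha)$ times. So Step 2 costs at most $\theta H\cdot\mathrm{OPT}$ in expectation.

The expected number of samples started at depth $j$ is at most $12\theta B^j$. They hit only terminals of class greater than $j$, for which $g_i\le2\,\mathrm{OPT}/B^j$ by Lemma 6.1. So Step 3 costs at most $24\theta H\cdot\mathrm{OPT}$ in expectation.

For a terminal $v_i$ of class $s$, the values $z_i(\alpha)$ sum to $1$ over the arcs of each depth $j<s$. By Lemma 6.3 and independence, no sample hits $v_i$ with probability at most
$$\exp\Big(-\theta\sum_{j=0}^{s-1}\frac1{s-j+1}\Big)\le(s/2)^{-\theta}.$$
The expected cost of Step 4 is therefore at most
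$$2(1+\ln B)\,\mathrm{OPT}\sum_{s=1}^H(s/2)^{-\theta}\ \le\ 6(1+\ln B)H^{1-\theta}\,\mathrm{OPT}.$$

Now $H^{-\theta}=(\ln H)^{-2}$ and $\ln B=O(\ln H)$. The expected ratio is thus $O(H\ln\ln H/\ln H)$. Substituting $H=\Theta(\log k/\log\log k)$ proves the theorem. □

## 7. COMPLEXITY ISSUES WITH REQUIRED EDGES

A partial observation may also specify edges that the tree must contain. One such edge, together with excluded edges, already rules out approximation.

**Proposition 7.1.** *Add to PIST the requirement that the minimum spanning tree avoiding $X$ contain one given edge, and allow parallel edges. For weighted absolute deviations, no polynomial time algorithm has ratio $2^{n^a}$ for any fixed $a$, unless $\mathrm P=\mathrm{NP}$.*

**Proof.** It is NP-complete to decide whether a connected graph has two node-disjoint connected subgraphs containing given disjoint sets $U_1$ and $U_2$ (van 't Hof et al. 2009). Give the edges of this graph weight $1$ and unit deviation cost. Choose $u_1\in U_1$ and $u_2\in U_2$. Add a required edge $u_1u_2$ of weight $1$. Add excluded edges of weight $0$ from $u_i$ to the other nodes of $U_i$. Give the added edges deviation cost $W>n2^{n^a}$ per unit.

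If the subgraphs exist, lower a spanning tree of each to weight $0$. This is feasible and costs at most $n$.

Conversely, a solution of cost less than $W$ leaves the added edges unchanged. The paths induced in its tree by the excluded edges have weights at most $0$, so they avoid $u_1u_2$. Deleting $u_1u_2$ from the tree therefore leaves the two desired subgraphs. □

Our results do not address the problem with required edges alone, and several gaps remain. In polynomial time, Theorems 1.1 and 1.2 differ by a factor of $(\log\log n)^2$. In quasi-polynomial time, Theorem 1.3 reduces the gap to $\log\log\log n$ for the rooted problem only. We do not know whether it extends to general excluded sets, to increases of weight, or to cost-distance.
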